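# Approximate Evaluation of Monotone DNF Formulas with Costly Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that pays for every attribute it reads should stop once the attributes in hand settle its prediction. We study this problem for a known monotone DNF formula with $n$ independent attributes and $m$ terms. Reading attributes in order of cost is an $n$-approximation to the best adaptive strategy, while the known hardness of approximation is only logarithmic. We show that the trivial ratio is essentially optimal, even with unit costs and uniformly random attributes. No efficient algorithm achieves $n^{1-\epsilon}$ unless NP has randomized quasi-polynomial time algorithms, and under the randomized exponential time hypothesis none achieves $n/\log^{C} n$, for a constant $C$. For formulas with few terms, we give a greedy $16\sqrt m$-approximation for arbitrary costs and probabilities, where earlier guarantees were at least linear in $m$.

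## 1 Introduction

The usual account of supervised learning ends when a good classifier is found, and applying it to a new example is taken to be free. In medical diagnosis, however, each attribute is a laboratory test, and in motion planning each is an expensive collision check. One then wants to choose attributes adaptively and to stop as soon as the answer is certain [17, 9]. Often there are many acceptable ways to finish. Any one sufficient combination of findings justifies a diagnosis, and any one collision-free path will do for a robot.

The basic model of this situation is a monotone formula in disjunctive normal form (DNF),
$$
f(x)=\bigvee_{j=1}^m\ \bigwedge_{i\in T_j}x_i,\qquad \emptyset\ne T_j\subset[n]. \tag{1}
$$
The bits $x_i$ are independent with known probabilities $p_i=\mathbb P(x_i=1)\in(0,1)$, and querying $x_i$ costs $c_i>0$. The goal is to determine $f(x)$ at minimum expected cost.

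Querying in order of increasing cost is an $n$-approximation [17]. Indeed, this rule stops no later than the last variable in the order that an optimal strategy queries. If we are also given a conjunctive normal form of $f$, greedy submodular cover achieves a ratio logarithmic in the sizes of the two formulas [10], but the second formula can be exponentially longer than the first. Given only (1), the known results leave the best ratio anywhere between logarithmic and linear in $n$ [2]. This raises two questions: (i) can an efficient algorithm substantially beat the ratio $n$, and (ii) how must the ratio grow with the number $m$ of terms?

Section 2.1 answers question (i) in the negative, determining the best ratio up to polylogarithmic factors under the randomized exponential time hypothesis. For question (ii), the same section rules out every ratio polylogarithmic in $m$, and it rules out $m^{1/4-\epsilon}$ under a conjecture on planted dense hypergraphs. Section 2.2 gives a $16\sqrt m$-approximation. Section 3 constructs the formulas behind the main lower bound. Their attributes act as a random oracle, and their terms are the accepting proofs of a succinct argument for satisfiability, so a true term is cheap to find precisely when a given 3-SAT instance is satisfiable.

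### 1.1 Related Work

Kaplan, Kushilevitz, and Mansour [17] study evaluation as a part of learning with attribute costs, and Deshpande, Hellerstein, and Kletenik [10] reduce several evaluation problems to stochastic submodular cover. The closest work is that of Allen, Hellerstein, Kletenik, and Ünlüyurt [2]. With $\rho=\min_i\min\{p_i,1-p_i\}$, they obtain the ratio $4/\rho^w$ for monotone formulas whose terms have at most $w$ variables, and $\max\{2m,(2/\rho)(1+\ln m)\}$ for those with $m$ terms. To our knowledge, these are the best previous guarantees in terms of $w$ and $m$, and the strongest previous hardness is the logarithmic factor inherited from set cover. Blanc, Lange, and Tan [6] study strategies that may return a wrong value, which is a different problem from ours.

Decision region determination also permits any one of several answers. The algorithms of Javdani et al. [16] and Navidi, Kambadur, and Nagarajan [22] take an explicit list of hypotheses, which here would have length $2^n$. Choudhury et al. [9] treat independent Bernoulli tests, which is problem (1), with a guarantee at least linear in $m$. The standard construction that merges several submodular goals into one [12] has the same linear loss.

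Our lower bound uses the succinct arguments of Kilian [18] and Micali [21], which combine probabilistically checkable proofs with Merkle trees [20] and, in Micali's case, the Fiat–Shamir transformation [11]. The soundness proof follows the extraction argument of Valiant [24]. Two features of our setting need further work: the verifier must be monotone in the oracle, and soundness must hold against an adversary who reads an inverse polylogarithmic fraction of the whole oracle. For the first we use a set-valued hash function. For the second we address the oracle through an expander, as Maurer and Tessaro [19] do, and analyze it with closure and peeling arguments familiar from proof complexity and hashing [1, 23].

The analysis of our algorithm ends with a latency argument of the kind in [13, 22, 3]. Its square-root tradeoff resembles the one for minimum union problems [7].

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The *width* of a formula is the largest size of a term. A term is *verified* once all its variables have been queried and equal $1$. It is *killed* once one of them has been queried and equals $0$, and it is *live* until then. An instance is *uniform* if $c_i=1$ and $p_i=1/2$ for all $i$.

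## 2 Evaluation with independent attributes

We begin with the ratios that efficient algorithms cannot attain, and then give an algorithm.

### 2.1 Limits on efficient approximation

The answers to a set of queries determine $f(x)$ if and only if some term is verified or all terms are killed. To see this, set the unqueried variables first all to $0$ and then all to $1$.

**Definition 1.** A *strategy* queries variables adaptively and stops only when $f(x)$ is determined. We write $\mathrm{opt}(f)$ for the least expected cost of a strategy. We write $\mathrm{stop}(f,Q)$ for the largest probability, over all strategies, of stopping after at most $Q$ queries.

Randomized strategies are mixtures of deterministic ones, so they improve neither quantity.

**Definition 2.** An *$\alpha$-approximation* is a possibly randomized algorithm that, given an instance, carries out a strategy in time polynomial in the length of the instance, with expected cost at most $\alpha\cdot\mathrm{opt}(f)$.

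Our main result is the following reduction. Section 3 describes the construction, and Appendix A.1.3 completes the proof.

**Theorem 1.** *There is a constant $b\ge1$ with the following property. Let $N$ be a sufficiently large power of two, and let $\lambda$ be an integer with $b\log N\le\lambda\le\sqrt N$. Given a 3-CNF formula $\varphi$ with at most $N$ clauses, a randomized algorithm constructs, in time $2^{O(\lambda^2\log^3N)}$, a uniform instance $f$ on $n$ variables, $2^\lambda\le n\le 2^\lambda N^b$, such that*

1. *if $\varphi$ is satisfiable, then $\mathrm{opt}(f)\le N^b$;*
2. *if $\varphi$ is unsatisfiable, then $\mathrm{stop}(f,n/N^b)\le 0.1$ with probability at least $0.99$ over the construction.*

The exponent $b$ does not depend on $\lambda$, so increasing $\lambda$ brings the gap between the two cases close to $n$. Recall that the randomized exponential time hypothesis, together with the sparsification lemma [14], excludes randomized $2^{o(N)}$-time algorithms for 3-SAT with $N$ clauses.

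**Corollary 1.** *Fix $\epsilon\in(0,1/2)$. The following hold even for uniform instances.*

1. *Unless NP has randomized quasi-polynomial time algorithms, there is no $n^{1-\epsilon}$-approximation.*
2. *Under the same assumption, there is no $2^{(\log M)^{1/2-\epsilon}}$-approximation, where $M\ge m$ is the length of the instance.*
3. *Under the randomized exponential time hypothesis, there is no $n/(\log n)^{9b}$-approximation.*

*Proof.* Given $\varphi$, construct $f$, draw $x$ uniformly, and run the approximation algorithm. Accept if it stops within $n/N^b$ queries. An unsatisfiable $\varphi$ is accepted with probability at most $0.11$. If the ratio is at most $n/N^{3b}$, then by Markov's inequality a satisfiable $\varphi$ is accepted with probability at least $1-N^{-b}$. The test takes time $2^{O(\lambda^2\log^3N)}$, so it remains to choose $\lambda$.

For the first claim, $\lambda=\lceil(3b/\epsilon)\log N\rceil$ gives $n^\epsilon\ge N^{3b}$. For the second, take $\lambda=\lceil(\log N)^{1/\epsilon}\rceil$. Then $\log M=O(\lambda^{2+3\epsilon})$ and $(2+3\epsilon)(1/2-\epsilon)<1$, so the ratio and $N^{3b}$ are both $2^{o(\lambda)}$. In these two cases the time is quasi-polynomial in $N$. For the third, $\lambda=\lceil N^{1/3}\rceil$ gives $(\log n)^{9b}\ge N^{3b}$ and time $2^{o(N)}$. ∎

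The formulas in Theorem 1 may have superpolynomially many terms relative to $n$. An average-case assumption yields hard formulas of polynomial size. The following is a special case of the hypergraph dense versus random conjecture of Chlamtáč, Dinitz, and Makarychev [8].

**Assumption 1.** Fix integers $2\le\beta<r$ and $\eta\in(0,1/2)$. Call an $r$-uniform hypergraph on $\nu$ vertices *dense* if some set of at most $\nu^{1/\beta}$ vertices contains at least $\nu^{1-\eta}$ edges. Let $\mathcal G$ be the random hypergraph that includes each $r$-set independently with probability $\nu^{\beta-r}$. No randomized polynomial-time algorithm accepts every dense hypergraph with probability $1-o(1)$ and accepts $\mathcal G$ with probability $o(1)$.

**Theorem 2.** *Suppose Assumption 1 holds for all choices of its parameters, and fix $\epsilon>0$. There is no approximation with ratio $n^{1-\epsilon}$, none with ratio $m^{1/4-\epsilon}$, and none with ratio $2^{(1-\epsilon)w}$, where $w$ is the width. This holds even for uniform instances with $m\le n^{O_\epsilon(1)}$.*

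The proof is in Appendix A.2. The last claim shows that, under the assumption, the guarantee $4\cdot2^w$ of [2] for uniform instances has the right exponent.

**Other stopping rules.** The map $f(x)\mapsto\neg f(\neg x)$ preserves uniform instances, so the lower bounds also hold for monotone CNF formulas, and hence for intersections of halfspaces. They also apply to covering any one of several stochastic submodular goals. The number of observed ones in a given term and the number of killed terms are monotone submodular functions of the observations, and evaluation may end exactly when one of these $m+1$ functions reaches its maximum.

### 2.2 A greedy scheme with two scores

Algorithm 1 compares two kinds of progress: killing many terms with one variable, and attempting to verify a term that is likely to be true.

---

**Algorithm 1: Greedy evaluation**

**Input:** terms $T_1,\dots,T_m$; probabilities $p_i$; costs $c_i$.

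While $f(x)$ is undetermined:

1. Let $\mu$ be the number of live terms. For each unqueried $i$, let $\deg(i)$ be the number of live terms containing $i$. For each live term $j$, let $R_j$ be its set of unqueried variables, $P_j=\prod_{i\in R_j}p_i$, and $c(R_j)=\sum_{i\in R_j}c_i$.
2. Give each unqueried variable $i$ and each live term $j$ the respective scores
$$
\frac{(1-p_i)\deg(i)}{c_i\sqrt\mu}\qquad\text{and}\qquad\frac{P_j\sqrt\mu}{c(R_j)}. \tag{2}
$$
3. Choose a variable or term of largest score. For a variable, query it. For a term $j$, query all of $R_j$.

---

The algorithm takes at most $n$ steps, and comparing squared scores requires only rational arithmetic. Its analysis rests on the fact that when all scores are small, no strategy can finish cheaply.

**Lemma 1.** *Let $\gamma$ be the largest score (2) at some step. For every strategy for the remaining instance and every $B>0$, the probability of stopping at cost at most $B$ is at most $2\gamma B$.*

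*Proof.* We may assume $\gamma B<1/2$. Halt the strategy just before any query that would take its cost above $B$. Let $v_j$ and $k_j$ be the probabilities that the halted strategy verifies and kills the live term $j$.

Given the final transcript, the probability that term $j$ is true is $1$ if it is verified, $0$ if it is killed, and at least $P_j$ otherwise. Taking expectations gives $P_j\ge v_j+P_j(1-v_j-k_j)$, that is,
$$
v_j\le\frac{P_j}{1-P_j}\,k_j. \tag{3}
$$
The event that $i$ is queried is independent of $x_i$, so
$$
\sum_jk_j\le\sum_i\mathbb P(i\text{ is queried})(1-p_i)\deg(i)\le\gamma\sqrt\mu\sum_i\mathbb P(i\text{ is queried})\,c_i\le\gamma\sqrt\mu\,B.
$$
Thus all $\mu$ terms are killed with probability at most $\gamma B/\sqrt\mu\le\gamma B$.

If $v_j>0$, then $c(R_j)\le B$, and so $P_j\le\gamma B/\sqrt\mu\le1/2$. By (3), some term is verified with probability at most
$$
\sum_jv_j\le\frac{2\gamma B}{\sqrt\mu}\sum_jk_j\le2\gamma^2B^2\le\gamma B.
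$$
Adding the two probabilities proves the lemma. ∎

**Theorem 3.** *For all costs and probabilities, Algorithm 1 has expected cost at most $16\sqrt m\cdot\mathrm{opt}(f)$.*

*Proof.* Let $\mathcal F_t$ be the history before step $t$, let $S_t$ be the cost paid before that step, and let $\gamma_t$ be its largest score. Both $\gamma_t$ and $S_{t+1}$ are $\mathcal F_t$-measurable. Let $\Phi_t$ be twice the square root of the number of live terms if $f(x)$ is undetermined, and zero otherwise. This potential never increases, and $\Phi_1=2\sqrt m$.

A step that chooses variable $i$ lowers the potential, with probability $1-p_i$, by at least $2\sqrt\mu-2\sqrt{\mu-\deg(i)}\ge\deg(i)/\sqrt\mu$. A step that chooses term $j$ lowers it by $2\sqrt\mu$ with probability at least $P_j$. In both cases,
$$
\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t]\ge\gamma_t(S_{t+1}-S_t). \tag{4}
$$

Let $C$ and $C^\star$ be the costs of the algorithm and of an optimal strategy on the same $x$. Given $\mathcal F_t$, the optimal strategy induces a strategy for the remaining instance whose cost is at most $C^\star$. Lemma 1 therefore gives $\mathbb P(C^\star\le B\mid\mathcal F_t)\le2\gamma_tB$ for all $B>0$.

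Set $K=8\sqrt m$. Summing over the steps taken and using (4),
$$
\begin{aligned}
\mathbb E[(C-KC^\star)_+]
&=\mathbb E\sum_t\int_{S_t}^{S_{t+1}}\mathbb P(C^\star\le\tau/K\mid\mathcal F_t)\,d\tau\\
&\le\frac2K\,\mathbb E\sum_t\gamma_t(S_{t+1}-S_t)S_{t+1}\\
&\le\frac2K\,\mathbb E\sum_t(\Phi_t-\Phi_{t+1})S_{t+1}
\ \le\ \frac{2\Phi_1}{K}\,\mathbb E[C]=\frac12\mathbb E[C].
\end{aligned}
$$
Hence $\mathbb E[C]\le2K\,\mathbb E[C^\star]$. ∎

## 3 Constructing hard formulas

We now build the formulas of Theorem 1. They must meet three requirements:

- The terms contain no negations and are few enough to list.
- A satisfying assignment of $\varphi$ leads to a true term after few queries.
- If $\varphi$ is unsatisfiable, no adaptive search finds a true term quickly, whatever its running time.

It is convenient to work with biased variables, which the next lemma permits.

**Lemma 2.** *Let $g$ be a monotone DNF with unit costs and all $p_i=2^{-s}$, for an integer $s\ge1$. Form a uniform instance $f$ by replacing each variable with the conjunction of its own block of $s$ new variables. Then $\mathrm{opt}(f)\le s\cdot\mathrm{opt}(g)$, and $\mathrm{stop}(f,Q)\le\mathrm{stop}(g,Q)$ for all $Q$.*

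*Proof.* For the first claim, answer each query to $g$ by reading a whole block. For the second, simulate a strategy for $f$. When it first touches a block, query the corresponding variable of $g$, and sample the block conditionally on its conjunction having that value. Each term verified or killed in $f$ is then verified or killed in $g$. ∎

### 3.1 Local checks and parameters

We use the PCP theorem [5, 4], with its error reduced by expander walks [15]. The size normalizations below follow by repeating checks and padding the proof string.

**Proposition 1** ([5, 4, 15]). *Let $N$ be a sufficiently large power of two, and let $\varphi$ be a 3-CNF formula with at most $N$ clauses. In time $N^{O(1)}$ one can construct a list of $D$ Boolean checks on a string $\pi\in\{0,1\}^{2^h}$, each reading a fixed nonempty set of at most $k$ coordinates. Here $D$ is a power of two, $N^3\le D\le N^{O(1)}$, and $1\le h,k\le O(\log N)$. If $\varphi$ is satisfiable, some $\pi$ passes every check. Otherwise every $\pi$ passes at most $D/N$ checks.*

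Index the checks by $[D]$, and set
$$
q=2^\lambda,\qquad d=8\lambda,\qquad p=\frac N{4D}=2^{-s},\qquad L=\frac q{(8D^2)^8}. \tag{5}
$$
Then $s=O(\log N)$ is a positive integer. If $b$ is large enough, the condition $\lambda\ge b\log N$ makes $L$ a positive integer as well.

### 3.2 A set-valued hash function

A *cell* is a pair $(t,z)\in[d]\times[q]$. It holds $D$ variables $x_{t,z,a}$, $a\in[D]$, each equal to $1$ with probability $p$. Its content is the random set
$$
W_{t,z}=\{a\in[D]:x_{t,z,a}=1\}.
$$

Call the elements of $\Sigma=[D]^d$ *digests*. A *key* is either an ordered pair of digests (a *pair key*) or a single digest (a *root key*). These one or two digests are its *components*. For each key $u$, the reduction draws an independent uniform address $\Gamma(u)\in[q]^d$. We define
$$
\mathrm{cells}(u)=\{(t,\Gamma_t(u)):t\in[d]\},\qquad H(u)=\prod_{t=1}^dW_{t,\Gamma_t(u)}\subset\Sigma .
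$$
For a set $A$ of keys, write $\mathrm{cells}(A)=\bigcup_{u\in A}\mathrm{cells}(u)$.

Every element of $H(u)$ counts as a valid hash of $u$. This is what makes the construction monotone, since
$$
y\in H(u)\quad\Longleftrightarrow\quad\bigwedge_{t=1}^dx_{t,\Gamma_t(u),y_t}=1. \tag{6}
$$

There are far more keys than cells, so the sets $H(u)$ are dependent. The next two lemmas show that $L$ queries cannot exploit much of this dependence. Their proofs are in Appendices A.1.1 and A.1.2.

**Lemma 3.** *With probability at least $1-4^{1-d}$ over $\Gamma$,*
$$
|\mathrm{cells}(A)|\ge\tfrac78\,d\,|A|\quad\text{for every set $A$ of at most $L$ keys.} \tag{7}
$$

To *open* a cell is to reveal its content, and to *evaluate* a key is to open all its cells.

**Lemma 4.** *Fix $\Gamma$ satisfying (7). Any deterministic procedure that queries at most $L$ of the variables $x_{t,z,a}$ can be simulated by one that opens cells adaptively and evaluates distinct keys $u_1,u_2,\dots$, such that*

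1. *fewer than $L$ keys are evaluated;*
2. *each $u_i$ is determined by the history $\mathcal F_i$ just before its evaluation, and at that time at least $d/2$ of its cells are unopened;*
3. *if the original procedure queries a variable in every cell of a key, then that key is evaluated.*

### 3.3 From hash values to terms

Identify the coordinates of $\pi$ with the leaves of a complete binary tree of depth $h$, and write $v0,v1$ for the children of a node $v$. Fix two distinct digests $\bar0,\bar1$ to represent bits.

We read a digest $a\in\Sigma$ as a list of $d$ checks. Let $I(a)$ be the set of leaves that these checks read, and let $V(a)$ be the set of proper ancestors of those leaves. Then $|V(a)|\le dkh$.

**Definition 3.** A *certificate* consists of a digest $a\in\Sigma$ and a digest $y_v$ for each node $v$ that lies in $V(a)$ or is a child of a node in $V(a)$. Each leaf in $I(a)$ must carry $\bar0$ or $\bar1$, and the corresponding bits must pass the checks $a_1,\dots,a_d$. The *term* of the certificate is
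$$
\big[a\in H(y_{\mathrm{root}})\big]\ \wedge\bigwedge_{v\in V(a)}\big[y_v\in H(y_{v0},y_{v1})\big]. \tag{8}
$$

By (6), expression (8) is a conjunction of unnegated variables. Let $g$ be the disjunction of the terms of all certificates and of $q$ further *guard terms*. Each guard term is the conjunction of its own $d$ new variables, each equal to $1$ with probability $p$. The guards ensure that killing all terms takes at least $q$ queries. Finally, obtain $f$ from $g$ by Lemma 2.

The formula $f$ has $n=sdq(D+1)$ variables. The number of candidate certificates is at most
$$
|\Sigma|^{2dkh+2}=2^{O(\lambda^2\log^3N)},
$$
and we can draw $\Gamma$ and list all terms within the time that Theorem 1 allows.

## 4 Discussion

With independent attributes, having many ways to finish can make a good strategy very hard to find. As a function of $n$, sorting by cost is optimal up to polylogarithmic factors under the randomized exponential time hypothesis. As a function of $m$, polylogarithmic ratios are excluded, though $O(\sqrt m)$ is attainable.

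Several questions remain. We have not determined the exponent of $m$, which lies between $1/4$ and $1/2$ under Assumption 1. Our worst-case lower bounds need assumptions stronger than $\mathrm P\ne\mathrm{NP}$, because the certificates of Section 3 have superlogarithmic length. The lower bounds also concern certified answers, and they say nothing about strategies that may guess $f(x)$ with a small probability of error.

## A Proofs of the lower bounds

### A.1 Proofs for the worst-case reduction

#### A.1.1 Proof of Lemma 3

Fix a set of $\sigma\le L$ keys, and reveal their $d\sigma$ address coordinates one at a time. Given the earlier coordinates, each repeats an earlier cell with probability at most $L/q$. A violation of (7) needs at least $d\sigma/8$ repeats, so its probability is at most
$$
2^{d\sigma}(L/q)^{d\sigma/8}=(4D^2)^{-d\sigma}.
$$
There are at most $2D^{2d}$ keys. A union bound gives total failure probability at most $\sum_{\sigma\ge1}(2\cdot4^{-d})^\sigma\le4^{1-d}$. ∎

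#### A.1.2 Proof of Lemma 4

Between queries of the original procedure, we maintain the invariant that each unevaluated key has fewer than $d/4$ open cells. This holds initially, and it implies the third claim.

A query to an open cell needs no action. For a query to an unopened cell, open that cell, and let $O$ be the resulting set of open cells. Each unevaluated key has at most $d/4$ cells in $O$. Now form a batch $A$, starting from $A=\emptyset$: as long as some unevaluated key outside $A$ has at least $d/4$ cells in $O\cup\mathrm{cells}(A)$, add it to $A$. Then evaluate the keys of $A$ in the order specified below. This restores the invariant. All ties are broken by a fixed rule.

*The number of keys.* Each key added to a batch enlarges $O\cup\mathrm{cells}(A)$ by at most $3d/4$ cells, and the original queries open at most $L$ cells in total. Suppose the number of keys in past and current batches reached $L$. Those $L$ keys would occupy at most $L+3dL/4$ cells. This is less than $7dL/8$ because $d>8$, contradicting (7). The first claim follows.

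*The order within a batch.* Let $A'\subset A$ be nonempty. By (7), the number of cells that belong to exactly one key of $A'$ is at least
$$
2|\mathrm{cells}(A')|-d|A'|\ge\tfrac34d|A'|.
$$
So some key of $A'$ has at least $3d/4$ cells that belong to no other key of $A'$. Starting with $A'=A$, place such a key last, remove it, and repeat.

In the resulting order, each key has at least $3d/4$ cells that belong to no earlier key of the batch. At most $d/4$ of them lie in $O$, so at least $d/2$ are unopened at its turn. The batch and its order depend only on $\Gamma$ and the history so far, which proves the second claim. ∎

#### A.1.3 Proof of Theorem 1

Each of $s,d,D,2^h$ is at most $N^{O(1)}$, with exponents independent of $\lambda$ and $b$. We may therefore fix $b$ so large that
$$
L\ge1,\qquad n\le2^\lambda N^b,\qquad s(2^hdD+1)\le N^b,\qquad n/N^b\le L.
$$
By Lemmas 2 and 3, it suffices to prove two statements: $\mathrm{opt}(g)\le2^hdD+1$ if $\varphi$ is satisfiable, and $\mathrm{stop}(g,L)\le0.1$ if $\varphi$ is unsatisfiable and (7) holds.

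**Case 1: $\varphi$ is satisfiable.** Take a string $\pi$ that passes every check, and label the leaves by the digests of its bits. Working upward, evaluate the key $(y_{v0},y_{v1})$ at each internal node $v$, and choose any $y_v\in H(y_{v0},y_{v1})$. Finally, evaluate the root key $y_{\mathrm{root}}$ and choose any $a\in H(y_{\mathrm{root}})$.

Unless it meets an empty cell, this procedure verifies a term (8) with at most $2^hdD$ queries. If it meets an empty cell, we query all variables. A given cell is empty with probability $(1-p)^D\le e^{-N/4}$. Since $q\le2^{\sqrt N}$, for large $N$ we obtain
$$
\mathrm{opt}(g)\le2^hdD+dq\,e^{-N/4}\cdot dq(D+1)\le2^hdD+1.
$$

**Case 2: $\varphi$ is unsatisfiable.** Fix $\Gamma$ satisfying (7), and consider the first $L$ queries of a deterministic strategy. They cannot kill all guard terms, because $L<q$. Some guard term is true with probability at most $qp^d\le q2^{-d}$. It remains to bound the probability of verifying a term (8).

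Condition on the guard variables, and apply Lemma 4 to obtain $u_1,u_2,\dots$. Given $\mathcal F_i$, the unopened cells are independent and have their original distribution. In particular,
$$
\mathbb P(y\in H(u_i)\mid\mathcal F_i)\le p^{d/2}\qquad\text{for every }y\in\Sigma. \tag{9}
$$
We define three bad events.

*A large cell.* Let $E_0$ be the event that $|W_{t,z}|>N$ for some cell. Then
$$
\mathbb P(E_0)\le dq\binom DNp^N\le dq\,(e/4)^N.
$$

*A hash that hits an earlier digest.* Let $Z_i$ consist of the components of $u_1,\dots,u_{i-1}$ and the elements of $H(u_1),\dots,H(u_{i-1})$. This set is $\mathcal F_i$-measurable. Let $E_1$ be the event that $H(u_i)\cap Z_i\ne\emptyset$ for some $i$.

Outside $E_0$ we have $|Z_i|\le L(N^d+2)\le2LN^d$. Applying (9) on the $\mathcal F_i$-measurable event $\{|Z_i|\le2LN^d\}$ and summing over $i$ gives
$$
\mathbb P(E_1\setminus E_0)\le2L^2(N^2p)^{d/2}\le2L^22^{-d},
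$$
since $N^2p=N^3/(4D)\le1/4$.

*A favorable list of checks.* For each root key $u_i$, we extract a string $\pi^{(i)}$ as follows. Label the root with the digest $u_i$ and work downward. If an internal node has label $y$, find the first pair key $u_l$ with $l<i$ and $y\in H(u_l)$, and label the two children with its components. If there is no such key, leave all descendants unlabeled. Set $\pi^{(i)}$ to $1$ at the leaves labeled $\bar1$, and to $0$ elsewhere.

Let $G_i\subset[D]$ be the set of checks that $\pi^{(i)}$ passes. It is $\mathcal F_i$-measurable, and $|G_i|\le D/N$ by Proposition 1. Let $E_2$ be the event that $H(u_i)\cap G_i^d\ne\emptyset$ for some root key $u_i$. The content of an unopened cell meets $G_i$ with probability at most $p|G_i|\le1/4$, and $u_i$ has at least $d/2$ unopened cells. Hence
$$
\mathbb P(E_2)\le L2^{-d}.
$$

*A verified term forces a bad event.* Suppose that the strategy verifies the term of a certificate $(a,(y_v))$, and that $E_1$ does not occur. By Lemma 4, every key in (8) is evaluated. Let $u_i$ be the root key $y_{\mathrm{root}}$. We claim that for every node $v$ labeled by the certificate, the extraction for $u_i$ gives $v$ the label $y_v$, and $y_v$ is a component of one of $u_1,\dots,u_i$.

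The claim holds at the root. Suppose it holds at $v\in V(a)$, and let $u_l=(y_{v0},y_{v1})$, so that $y_v\in H(u_l)$. If $l>i$, then $y_v\in Z_l$, which would imply $E_1$. Also $l\ne i$, because $u_l$ is a pair key. Thus $l<i$. Outside $E_1$, the sets $H(u_1),H(u_2),\dots$ are pairwise disjoint, so the extraction selects $u_l$ at $v$. The claim follows for both children.

Consequently $\pi^{(i)}$ agrees with the certificate on $I(a)$, and so it passes the checks $a_1,\dots,a_d$. Then $a\in H(u_i)\cap G_i^d$, and $E_2$ occurs.

Combining the bounds, and using $L\le q=2^\lambda\le2^{\sqrt N}$ and $d=8\lambda$, we obtain
$$
\mathrm{stop}(g,L)\le dq\,(e/4)^N+(q+2L^2+L)2^{-d}\le0.1
$$
for large $N$. ∎

### A.2 Proof of Theorem 2

Fix an integer $\beta\ge2$ and a small $\eta>0$ with $1/\eta$ an integer. Set
$$
r=\frac{4\beta}{\eta^2},\quad s=\Big\lfloor\frac{(1-\eta)\log\nu}r\Big\rfloor,\quad p=2^{-s},\quad \ell=p^{-r},\quad R=\lceil\nu^\eta\rceil,\quad Q=\lfloor\nu^{1-4\eta}\rfloor.
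$$
Then $2^{-r}\nu^{1-\eta}\le\ell\le\nu^{1-\eta}$. Throughout, $\nu$ is sufficiently large. We turn an approximation algorithm into a test that contradicts Assumption 1.

**The test.** Accept the hypergraph immediately if it has more than $\nu^\beta$ edges, or if two distinct edges share more than $2\beta$ vertices. Otherwise, form $g$ from $R$ disjoint copies of the hypergraph, with vertices as variables and edges as terms. Add $\nu$ guard terms, each on its own $r$ new variables. Every variable equals $1$ with probability $p$. Lemma 2 gives a uniform instance $f$ with
$$
\nu\le n\le\nu^{1+2\eta},\qquad m\le\nu^{\beta+2\eta},\qquad2^w=\ell\le\nu. \tag{10}
$$
Run the approximation algorithm on a uniformly random input, and accept if it stops within $Q$ queries.

**Dense hypergraphs.** Suppose the hypergraph is dense and is not accepted immediately. Fix $\ell$ edges inside a set $U$ of at most $\nu^{1/\beta}$ vertices. In one copy, let $X$ count how many of these edges are true. Then $\mathbb E[X]=1$ and
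$$
\mathbb E[X^2]\le1+\ell^2p^{2r-2\beta}=1+p^{-2\beta}\le2\nu^{2\beta/r}\le2\nu^{\eta/2}.
$$
By Cauchy–Schwarz, $\mathbb P(X>0)\ge\nu^{-\eta/2}/2$.

Query $U$ in every copy. This verifies a term except with probability at most $\exp(-\nu^{\eta/2}/2)$, and on that event we query everything. Hence
$$
\mathrm{opt}(f)\le s(R\nu^{1/\beta}+1)\le\nu^{1/\beta+2\eta}.
$$
By Markov's inequality, the test accepts with probability $1-o(1)$ whenever the approximation ratio is at most
$$
\nu^{1-1/\beta-7\eta}. \tag{11}
$$

**The random hypergraph.** The number of edges of $\mathcal G$ is binomial with mean at most $\nu^\beta/r!$. For $j<r$, the expected number of pairs of edges sharing exactly $j$ vertices is $O(\nu^{2\beta-j})$. So immediate acceptance has probability $o(1)$.

For a fixed set of $Q$ vertices, the number of edges with at least $\eta r$ vertices in the set is binomial with mean at most
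$$
\nu^\beta(Q/\nu)^{\eta r}\le\nu^{\beta-4\eta^2r}\le\nu^{-2}.
$$
This number reaches $Q$ with probability at most $\nu^{-2Q}$. There are at most $\nu^Q$ such sets. Thus, with probability $1-o(1)$, every set of at most $Q$ vertices has at most $Q$ such edges. Fix a hypergraph with this property.

Consider the first $Q$ queries of any strategy for $g$. They cannot kill all $\nu$ guard terms. Say that a term becomes *exposed* when the number of its queried variables reaches $\eta r$. At most $Q$ terms become exposed in each copy, and at most $Q$ guard terms do, for a total of at most $(R+1)Q$.

Every verified term becomes exposed at some point. Given the history at that point, its other $(1-\eta)r$ variables all equal $1$ with probability
$$
p^{(1-\eta)r}=\ell^{-(1-\eta)}\le2^r\nu^{-1+2\eta}.
$$
Therefore
$$
\mathrm{stop}(f,Q)\le\mathrm{stop}(g,Q)\le(R+1)Q\,2^r\nu^{-1+2\eta}=O(\nu^{-\eta}),
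$$
and the test accepts $\mathcal G$ with probability $o(1)$.

**The choice of parameters.** By (10), both $n^{1-\epsilon}$ and $2^{(1-\epsilon)w}$ are at most (11) when $\beta$ is large enough and $\eta$ is small enough in terms of $\epsilon$. For $\beta=2$ and small enough $\eta$, so is $m^{1/4-\epsilon}$. An approximation with any of these three ratios would therefore contradict Assumption 1. ∎
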